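# ON THE COMPLEXITY OF STEEPEST DESCENT FOR THE ASYMMETRIC TRAVELING SALESMAN PROBLEM WITH THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $NP\not\subseteq P/\mathrm{poly}$. Take any neighborhood structure for the asymmetric traveling salesman problem that is independent of the distances and in which a best neighbor can be found in polynomial time. We prove that its local optima can exceed the optimum by arbitrarily large factors, even when the distances obey the triangle inequality.

**Key words.** traveling salesman problem, local search, triangle inequality, exponential neighborhoods, nonuniform complexity

**1. Introduction.** In the asymmetric traveling salesman problem (ATSP) a distance is given for each ordered pair of $n$ cities, and a shortest directed circuit through all of them is sought. A local search algorithm fixes in advance a set of neighbors for every tour, and moves to a shorter neighbor for as long as there is one. If it always moves to a shortest neighbor, we call it *steepest descent*. A neighborhood may be exponentially large and still allow a polynomial-time iteration, by matching or dynamic programming for example. Many such neighborhoods are studied in [2].

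Papadimitriou and Steiglitz [11, Theorem 7] proved that, if $P\ne NP$, polynomial-time iterations are incompatible with any constant bound on the error of the local optima. Their instances violate the triangle inequality, and they close by pointing out that the theorem is claimed only for unrestricted distances.

Under the triangle inequality, unbounded error has been established for particular neighborhoods, such as $k$-opt [1], [16]. For arbitrary neighborhoods one can scale and round the distances, as in [9], so that the number of iterations is polynomial, and then invoke hardness of approximation. The best bounds of which we are aware exclude ratios below $75/74$ for asymmetric distances [6] and below $111/110$ for symmetric ones [8]. This route cannot exclude all constants, because the ATSP with the triangle inequality has constant-factor approximation algorithms [13], now with ratio below $15$ [15]. The size of polynomially searchable neighborhoods has also been bounded, assuming $NP\not\subseteq P/\mathrm{poly}$ [5], but that result does not address the quality of their local optima.

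Here the triangle inequality is imposed and every constant ratio is excluded. We show that, if $NP\not\subseteq P/\mathrm{poly}$, no steepest descent algorithm with polynomial-time iterations has bounded error for the ATSP with the triangle inequality. Thus the guarantees of [13], [15] cannot be matched, even within a constant factor, by such an algorithm. Nothing is assumed about the size or form of the neighborhoods. The setting differs from that of [11] in three other respects: distances may be asymmetric, an iteration must find a best neighbor, and the complexity assumption is nonuniform.

In § 2 we construct random instances on which any improvement of a fixed tour must use many random arcs. In § 3 we deduce that a neighborhood which improves all these instances allows certain paths to be combined almost freely. In § 4 we use this freedom to encode graph coloring. The plan of showing that a fixed set of solutions with a good guarantee must contain a hard problem comes from mechanism design [10]. Other borrowed tools are credited where they are used.

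**2. Neighborhoods and layered instances.** The cities are the elements of $\mathbb Z_n$. An *instance* $c$ gives each ordered pair of distinct cities a nonnegative integer cost. It is *metric* if $c(u,w)\le c(u,v)+c(v,w)$ always; symmetry is not required. A *tour* is the arc set of a directed Hamiltonian circuit.

DEFINITION. A *neighborhood structure* $N$ assigns to each tour $f$, for every $n$, a set $N(f)$ of tours that does not depend on $c$. The tour $f$ is a *local optimum* if no member of $N(f)$ is cheaper. We call $N$ *$\varepsilon$-approximate* if, on every metric instance, every local optimum costs at most $1+\varepsilon$ times the optimum.

As in [11], the starting tour is arbitrary, so every local optimum is a possible output.

From now on $\varepsilon$ is fixed, $n$ is large, and $f$ is the tour with arcs $(i,i+1)$. These arcs are called *steps*. The arcs of a tour that are not steps are its *jumps*. A tour cheaper than $f$ is *improving*. The letter $C$ denotes constants independent of $n$, and logarithms are natural.

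Fix an integer $L>6(1+\varepsilon)$. Let $K=\lfloor n^\gamma\rfloor$, where the constant $0<\gamma\le 1/100$ will be chosen in § 3. The *layered instance* is generated as follows.

1. Cut $f$ into blocks of between $K$ and $2K$ steps. Give the first city of each block an independent uniform *height* in $\mathbb Z_K$.
2. In each block give the first $x$ steps length $L+1$ and the others length $L$. Each step raises the height by its length, and $0\le x<K$ is chosen to reach the prescribed height at the next block. The cities of height $j$ form *layer* $j$.
3. For each $j$, independently choose a uniformly random maximum matching from layer $j$ to layer $j+1$. Its arcs are *links*, and have length $2$.
4. Delete every link lying on a circuit of at most $\sqrt{\log n}$ steps and links, directions being ignored.
5. Add an arc of length $K$, called a *ferry*, from every city to every other. Let $c$ be the shortest-path distance in the resulting digraph.

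This instance is metric. Every height is uniform, and the heights within a block depend only on those at its two ends. Split the blocks into three families of nonadjacent blocks and apply Hoeffding's inequality. For any fixed set $V$ of cities and any $j$, this gives
$$\Pr\big[\,\big||V\cap\text{layer }j|-|V|/K\big|>n/K^2\,\big]\le \exp(-n^{0.9}).\tag{1}$$
Call the instance *regular* if every layer has $n/K\pm n/K^2$ cities and at most $n/K$ links were deleted.

LEMMA 1. *The instance is regular with probability $1-o(1)$. If it is regular, $c(f)$ exceeds $1+\varepsilon$ times the optimum.*

*Proof.* The layer sizes follow from (1). Fix such heights. A short circuit through the link leaving $a$ is described by one of $n^{o(1)}$ words, which tells how to walk from $a$ around the rest of the circuit. After this walk is exposed, the link from $a$ leads to its end with probability $O(K/n)$. The expected number of deleted links is therefore $Kn^{o(1)}=o(n/K)$.

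The heights show that every step costs at least $L$, so $c(f)\ge Ln$. In a regular instance at most $3n/K$ cities have no outgoing link, and a circuit of links has at least $K$ cities. Hence the cities are covered by at most $4n/K$ disjoint paths of links. Joining these by ferries gives a tour of cost at most $6n$. □

Let $g$ be an improving tour with $k$ jumps. Choose for each jump a shortest path between its ends, called its *route*. A route is either a single ferry or a simple path of steps and links. Let $T$ be the digraph formed by the routes and the $k$ steps missing from $g$. Let $S$ be its set of cities and $q$ its number of links. A connected component of $T$ is *large* if it has at least $K/(L+2)$ arcs.

After following the route of a jump $(u,v)$, we may go backward along the missing step $(v-1,v)$ and arrive at the tail of another jump. In this way $T$ is covered by closed walks, called *trails*, which traverse links and ferries only forward.

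LEMMA 2. *Let $\rho=1/(4(L+1)(L+2))$.*

(i) *The routes have at most $(L+1)k$ arcs in total, including at most $(L+1)k/K$ ferries.*

(ii) *Each component of $T$ contains an undirected circuit, and $S$ is a union of at most $q+(L+1)k/K$ intervals of $\mathbb Z_n$.*

(iii) *At least $\rho k$ links in large components are first arcs of routes. In particular $k\ge K/(L+2)^2$.*

*Proof.* The routes are shorter in total than the missing steps, which gives (i).

Let $z$ be the sum of the incidence vectors of the routes minus that of the missing steps. It is a circulation of negative length. Write $|z^+|$ and $|z^-|$ for the total sizes of its positive and negative parts. The entries of $z$ sum to at least the number of routes with two or more arcs, and every other route is an arc on which $z\ge1$. Hence $k\le2|z^+|$.

The same count within a component shows that $z$ does not vanish there, so the component contains a circuit. Consider a maximal interval of $S$, other than $\mathbb Z_n$. If it contained no tail of a link or ferry of $T$, no trail could leave it, and the components meeting it would have no circuit. This proves (ii).

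Since $z$ has negative length, $|z^-|\ge|z^+|/(L+1)\ge k/(2L+2)$. A step on which $z=-1$ lies on no route, so the route starting at its tail begins with a link or a ferry.

On a component that is not large, the length of $z$ is at least the number of such steps. If the component has a ferry, this follows from its size. Otherwise the total rise in height along $z$ is a multiple of $K$ greater than $-K$, and so is nonnegative. The length exceeds this rise by the number of link traversals, which proves the assertion.

On a large component, the length is at least $-(L+1)$ times the number of such steps. The large components therefore contain at least $|z^-|/(L+2)\ge2\rho k$ of them. Subtracting the ferries gives (iii). □

Thus $\log n=O(\log k)$. We next show that the jumps cannot be concentrated in a sparse set fixed beforehand.

LEMMA 3. *For every integer $r$ and every $\zeta>0$, the following holds for all sufficiently small $\eta>0$. Fix $k$ and a set $G$ of at most $3\eta n^2$ arcs. Call a jump exceptional if it is in $G$ and its route has at most $r$ arcs, contains a link, and lies in a large component. The probability that the instance is regular and has an improving tour with $k$ jumps, more than $\zeta k$ of them exceptional, is at most $\exp(-k^{0.8})$.*

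*Proof.* We choose a large $r'$, then a small $\zeta'$, and then $\eta$. Put $G(u)=\{v:(u,v)\in G\}$. Let $X$ be the set of $u$ with $|G(u)|>\sqrt{3\eta}\,n$, and let $X'$ be the set of cities within $r+r'$ steps of $X$ in either direction. The set $X'$ and the sets $G(u)$ for $u\notin X$ have size at most $\eta'n$, where $\eta'=(2r+2r'+1)\sqrt{3\eta}$. By (1) we may fix heights for which the layer sizes are regular and each of these sets has at most $2\eta'n/K$ cities in each layer.

Splice the trails of each large component into one closed walk, and cut it at the ferries. We obtain $O(k/K)$ walks with at most $(L+2)k$ arcs in total. They are described by an *itinerary*: their starting cities, and words in the letters "forward", "backward" and "link". There are at most $C^k$ itineraries, with $C$ independent of $\eta$.

Fix an itinerary and follow it in the matchings before deletion, exposing the head $w$ of each link when it is first needed. Stop if the link does not exist. Call the link *unlucky* in any of these cases:

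- Fewer than $\zeta'n/K$ cities of its target layer were still unused as heads.
- $w\in X'$.
- Together with steps and previously exposed links, it completes a simple path of at most $r$ arcs from some $u\notin X$ to some $v\in G(u)$.

The first case accounts for at most a fraction $2\zeta'$ of the exposures. In the third case the path has $O(1)$ possible shapes. For each shape, $u$ is already determined, $v$ lies in one of $O(1)$ layers, and $v$ determines $w$. Outside the first case, therefore, a link is unlucky with conditional probability at most $C\eta'/\zeta'$, again with $C$ independent of $\eta$.

So the probability that some itinerary has more than $(2L+5)\zeta'k$ unlucky links is at most $C^k(C\eta'/\zeta')^{\zeta'k}$. This is below $e^{-k}$ for small $\eta$. Suppose that no itinerary has so many.

If an exceptional jump has its tail outside $X$, the last exposed link of its route is unlucky. A link lies on at most $r2^r$ routes with at most $r$ arcs.

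If the tail is in $X$, go back along the trail from the first link of the route to the preceding link or ferry. The intervening stretches of steps are disjoint parts of the trails for different jumps. At most $(L+2)k/r'$ of them are longer than $r'$, and $O(k/K)$ are preceded by a ferry. Every other stretch is preceded by a link with head in $X'$. That link is unlucky, and accounts for at most $2r+2r'+1$ jumps.

The number of exceptional jumps is thus at most
$$(L+2)k/r'+O(k/K)+(r2^r+2r+2r'+1)(2L+5)\zeta'k,$$
which is at most $\zeta k$ for suitable $r'$ and $\zeta'$. □

**3. The structure of approximate neighborhoods.** We now describe what $N(f)$ must contain if it improves every regular instance.

DEFINITION. A *bead* is a directed path, possibly a single city, with an *entry label* and an *exit label*. A *string* is a sequence of beads. Its arcs are those of its beads, together with an arc from the last city of each bead to the first city of the next. Given $k$, a set of arcs is *realizable* if it is contained in a member of $N(f)$ having exactly $k$ jumps.

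For a distribution $\lambda$ on strings of five beads, write $\lambda_j$ for the law of the first $j$ beads, and put $\nu=\lambda_1$.

THEOREM 1. *Let $N$ be $\varepsilon$-approximate. There are constants $t$ and $\delta>0$ such that, for every large $n$, one can find*

- *integers $k$ and $D$ with $n^\delta\le D\le n^{1/2000}$,*
- *at most $t$ labels $i$, with sets of cities $A_i,B_i$,*
- *a distribution $\mu$ on arcs, and a set of arcs called common, each of probability at least $\delta/n^2$,*
- *a distribution $\lambda$ on strings of five beads,*

*having the following properties.*

(a) *$|A_i|,|B_i|\ge\delta n$. For all $a\in A_i$ and $b\in B_i$, there are at least $\delta n^2$ pairs $(a',b')$ for which $(a,b')$, $(a',b')$ and $(a',b)$ are common.*

(b) *Under $\lambda$, any $j$ consecutive beads have law $\lambda_j$, and each exit label equals the next entry label. A bead with entry label $i$ starts in $B_i$, and one with exit label $i$ ends in $A_i$.*

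(c) *For every set $E$ of strings and every set $V$ of cities,*
$$\lambda(E)\le D\,\nu^5(E)+D^{-4},\qquad \nu(\text{the bead starts or ends in }V)\le D|V|/n+D^{-4}.$$

(d) *Draw $D^{100}$ arcs from $\mu$ and $D^{100}$ strings from $\lambda$, all independently. With probability $1-o(1)$, all their arcs together are realizable, and the first beads of the strings are pairwise disjoint and cover at most $n/D^{100}$ cities.*

Two facts about the entropy $H$ are used in the proof. The first is the conditioning argument of [12]. "Divergence" means Kullback–Leibler divergence.

LEMMA 4. (i) *Let $X_1,X_2,\dots$ be independent and identically distributed given some random variable, with $H(X_1)\le h$. For all $M,R$ there is an $i<R$ with the following property. Given $Z=(X_1,\dots,X_{iM})$, the law of the next $M$ variables has expected divergence at most $Mh/R$ from the product of its marginals.*

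(ii) *If each event $E_z$ has probability at most $p$, then for any random variable $Z$ the event $E_Z$ has probability at most $\sqrt p+2H(Z)/\log(1/p)$.*

*Proof of Lemma.* The numbers $h_j=H(X_{j+1}\mid X_1,\dots,X_j)$ are nonincreasing and lie in $[0,h]$. Choose $i<R$ with $h_{iM}-h_{(i+1)M}\le h/R$. The expected divergence is $\sum_{0\le j<M}(h_{iM}-h_{iM+j})$, which proves (i).

For (ii), take a union bound over the values of $Z$ having probability at least $\sqrt p$. Bound the total probability of the other values by Markov's inequality. □

*Proof of Theorem* 1. Put
$$\beta=10^{-4},\qquad \rho'=\frac{\rho^2}{32(L+1)},\qquad r_0=\Big\lceil\frac{8(L+1)}{\beta\rho'}\Big\rceil,\qquad r_{j+1}=r_j^2 .$$
With $J=\lceil4(L+1)/\rho\rceil$, set
$$\gamma=\frac{\beta\rho'}{16(L+1)r_J},\qquad \zeta=\frac{\rho}{8r_J}.$$
Take $\eta\le\zeta/10$ from Lemma 3 for $r_J$ and $\zeta$.

By Lemma 1 we can select, for every regular instance, an improving tour $g\in N(f)$ and its routes. For some $k$, the instance is regular and $g$ has $k$ jumps with probability at least $1/(2n)$. Condition on this event.

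*Step* 1: *the labels.* Apply Lemma 4(i) to independent uniformly chosen jumps of $g$, with $M=M_1=\lceil k^{0.3}\rceil$ and $R=\lceil k^{0.31}\rceil$. The expected divergence is $o(1)$, and $H(Z)\le k^{0.62}$.

For each value $z$ of $Z$, let $\mu_z$ be the conditional law of a further jump. Call an arc *common* if its probability is at least $\eta/n^2$. Call a tail or a head *heavy* if its marginal probability exceeds $1/(\eta n)$.

Apply Szemerédi's regularity lemma [14] to the bipartite graph of common arcs, with a parameter much smaller than $\eta$. Keep the regular pairs of density at least $\eta/10$. From each, remove the vertices whose degree in the pair is less than half the average. This leaves boundedly many rectangles $A_i\times B_i$ covering all but $\eta n^2$ common arcs. Regularity, applied to the neighborhoods of $a$ and $b$, gives (a).

Let $G_z$ consist of the uncovered common arcs and all arcs with a heavy tail or a heavy head. Then $|G_z|\le3\eta n^2$. By Lemma 4(ii), the event of Lemma 3 for $G_Z$ has probability $o(1)$. We can therefore fix a value $z$ of probability at least $e^{-k/2}$ for which the divergence is at most $1$ and that event has conditional probability at most $1/10$.

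Put $\mu=\mu_z$ and $G=G_z$, and let $\mathbb P$ be the conditional distribution. It gives each instance at most $e^k$ times its original probability.

*Step* 2: *free links.* The expected number of uncommon jumps is at most $\eta k$. With probability at least $4/5$, then, there are at most $\zeta k$ uncommon jumps and at most $\zeta k$ exceptional ones. Consider such an instance.

Choose $r\in\{r_0,\dots,r_{J-1}\}$ so that the routes with more than $r$ and at most $r^2$ arcs have at most $\rho k/4$ arcs in total. Call these routes *medium*, and those with at most $r$ arcs *short*. From the links supplied by Lemma 2(iii), discard

- those on a medium route,
- those that begin a route which is not short,
- those on a short route whose jump is uncommon or belongs to $G$.

Each class has at most $\rho k/4$ members, so at least $\rho k/4$ links remain. At most $r(L+1)k/2$ pairs of them share a short route. By Turán's theorem we can choose $k'=\lfloor\rho'k/r\rfloor$ of them with no two on the same short route. Call these links *free*, and let $\sigma$ be the bijection from their tails to their heads.

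A jump is *free* if its route is short and contains a free link. Its tail and head are not heavy, and it lies in some $A_i\times B_i$; give it such a label $i$. Each free link carries between $1$ and $r2^r$ free jumps, which we number.

The *skeleton* $\mathfrak s$ consists of $r$, $S$, the links of $T$ that are not free, the arcs of $g$ that are not free jumps, and two sets of records. The $j$th free jump $(u,v)$ through a free link $(a,b)$, with label $i$, puts $(u,a,j,i)$ in the first set and $(v,b,j,i)$ in the second. Together, $\mathfrak s$ and $\sigma$ determine $g$ and all links of $T$.

*Step* 3: *counting skeletons.* We claim that, for each $r$,
$$\sum_{\mathfrak s}\max_\sigma\mathbb P(\mathfrak s,\sigma)\le k^{-(1-\beta/3)k'}.\tag{2}$$

Fix $q$, which lies between $\rho k$ and $(L+1)k$, and fix $S$, which has $O(k)$ cities. The sets of ends of links and jumps, free or not, can be chosen in $C^k$ ways. The links that are not free can then be chosen in $(q-k')!$ ways.

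Consider a jump that is not free and whose route has at most $r^2$ arcs and no ferry. This route uses no free link, so the jump is determined by its tail and a word in "step" and "link". A record is likewise determined by $j$, $i$ and a word leading from $u$ to $a$, or backward from $v$ to $b$. These words have total length $O(k)$. For each remaining jump we specify its head in $S$. The number of skeletons with the given $r,q,S$ is thus at most
$$k^{\,q-k'+(L+1)k/r^2+o(k)}.\tag{3}$$

Given heights with regular layer sizes, $q$ specified links are present with probability at most $(CK/n)^q$. Here we use $x(x-1)\cdots(x-j+1)\ge(x/e)^j$ for $j\le x$. By Lemma 2(ii), $S$ has at most $p=q+O(k/K)$ intervals. Note that $n^{p-q}\le C^k$.

If $k>\sqrt n$, there are at most $C^k(n/k)^q$ sets $S$, and $K\le k^{2\gamma}$. The probability bounds, summed over $S$, are then at most $k^{-q+2\gamma q+o(k)}$.

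If $k\le\sqrt n$, split $S$ into clusters at all gaps longer than $4K$. At most $C^k(n/k)^bK^{p-b}$ sets $S$ have $b$ clusters. Heights in different clusters are independent, and their law within a cluster is invariant under adding a constant. If the links join the clusters into $\kappa$ components, the heights therefore permit these links with probability at most $K^{\kappa-b}$.

For any pair $(\mathfrak s,\sigma)$ that occurs, $\kappa=o(k)$. Indeed, each component of $T$ contains a ferry or a circuit longer than $\sqrt{\log n}$, and there are $o(k)$ ferries. The sum over the sets with $b\le p$ clusters is consequently at most
$$C^k(n/k)^bK^{p-b}(K/n)^qK^{o(k)-b}=C^kk^{-q}(kK^2/n)^{q-b}K^{o(k)}\le k^{-q+o(k)}.$$

In either case, multiply by (3) and by $e^k$, and sum over $q$ and $b$. The resulting exponent of $k$ is at most $-k'+(L+1)(r^{-2}+2\gamma)k+o(k)$. Our constants make the middle term at most $\beta\rho'k/(4r)$, and (2) follows.

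*Step* 4: *the beads.* We use the density-restoring partition of [4]. For each skeleton, let $\Omega$ be the set of instances having it. Choose a maximal partial bijection $\tau$ with
$$\mathbb P(\sigma\supseteq\tau\mid\Omega)\ge k^{-(1-\beta)|\tau|}.$$
If $|\tau|\le k'/2$, remove the instances with $\sigma\supseteq\tau$ from $\Omega$, call them a *cell*, and repeat while $\mathbb P(\Omega)>0$. Otherwise discard $\Omega$. In that case
$$\mathbb P(\Omega)\le k^{(1-\beta)|\tau|}k^{k'-|\tau|}\max_\sigma\mathbb P(\mathfrak s,\sigma)\le k^{(1-\beta/2)k'}\max_\sigma\mathbb P(\mathfrak s,\sigma).$$
By (2) the total discarded probability is $o(1)$, so the union $\mathcal E$ of the cells has probability at least $1/2$. By maximality, every partial bijection $\tau'$ on tails outside the domain of $\tau$ satisfies
$$\mathbb P(\sigma\supseteq\tau'\mid\text{cell})\le k^{-(1-\beta)|\tau'|}.\tag{4}$$

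Delete from $g$ the free jumps through links not in $\tau$. This leaves $\ell$ paths, where $k'/2\le\ell\le k$. Label them by the deleted jumps that enter and leave them. These are the beads, and their set is determined by the cell.

The records attach a link tail $a(U)$ to the end of each bead $U$, and a link head $b(U)$ to its start. Each tail or head is attached to $O(1)$ beads, and $U'$ can follow $U$ only if $\sigma(a(U))=b(U')$.

A *window* is a string of five consecutive beads of $g$. A string of five beads is *generic* if its first four have distinct tails $a(U)$. If the first repetition occurs at position $j\le4$, there are $O(\ell^{j-1})$ choices for the first $j$ beads. By (4), the expected number of nongeneric windows is $O(k^{3\beta})$.

Fix a set $E$ of strings, and let $e_E$ be the fraction of the cell's $\ell^5$ strings that lie in $E$. With conditional probability at least $1-\exp(-\sqrt k)$,
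$$\text{the fraction of windows that are generic and in }E\text{ is at most }C(k^{4\beta}e_E+k^{-1/2}).\tag{5}$$
This follows by the disjointness argument of [3]. Put $x=k^{1+4\beta}e_E$ and $j=\lceil8x+\sqrt k\rceil$. By (4), the probability that there are $j$ such windows with disjoint sets of four tails is at most $x^j/j!\le e^{-j}$. Each window shares a tail with only $O(1)$ others, which gives (5).

*Step* 5: *the distribution $\lambda$.* Condition on $\mathcal E$. A uniformly chosen window contains $O(1)$ jumps on average, so it has entropy $O(\log n)$. Apply Lemma 4(i) to independent windows of $g$, with $M=\lceil k^{0.05}\rceil$ and $R=\lceil k^{0.11}\rceil$. Call the conditioning variable $Z'$, and the conditional law of a further window $\lambda_{Z'}$.

Let $W$ be the next $M$ windows, and let $Y$ be $M$ fresh random jumps. Let $d(Z')$ be the total variation distance between the conditional law of $(W,Y)$ and $\lambda_{Z'}^M\times\mu^M$.

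To estimate $d$, define $Z^*=(Z',W)$ on $\mathcal E$, and let $Z^*$ be blank elsewhere. Then $H(Z^*)\le k^{0.17}$. By Step 1, the law of $M_1$ fresh jumps given $Z^*$ has expected divergence at most $1+H(Z^*)$ from $\mu^{M_1}$. Divergence from a product measure is superadditive over groups of coordinates. For $M$ jumps the expectation is therefore at most
$$(1+k^{0.17})/\lfloor M_1/M\rfloor=O(k^{-0.08}).$$
Restriction to $\mathcal E$ at most doubles this. The windows contribute $O(k^{-0.06}\log k)$. The chain rule and Pinsker's inequality now give $\mathbb E\,d=O(k^{-0.029})$.

Put $D=\lfloor k^{1/2000}\rfloor$, so that $D\gg k^{4\beta}$ and $D^{100}\le M$. For each value $z'$, let $E_{z'}$ maximize $\lambda_{z'}(E)-D\nu_{z'}^5(E)$, and call the maximum $y(z')\ge0$.

By Lemma 4(ii), (5) fails for $E_{Z'}$ with probability $O(k^{-0.3})$. Also, $e_E$ is the probability, given the instance, that the first beads of five fresh windows form a string in $E$. Its mean for $E=E_{z'}$, given $Z'=z'$, is thus at most $\nu_{z'}^5(E_{z'})+d(z')$. Including the nongeneric windows, we obtain
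$$\mathbb E\,y\le D\,\mathbb E\,d+O(k^{-0.3}).$$
Fix $z'$ with $d(z'),y(z')\le k^{-0.02}$, and set $\lambda=\lambda_{z'}$.

Property (b) holds by construction, and the first part of (c) follows from the bound on $y$. Each bead starts at a nonheavy head of a jump and ends at a nonheavy tail. The probability in the second part of (c) is therefore at most $C(|V|/(\eta n)+d(z'))$, which suffices.

Finally, the actual samples $W$ and $Y$ all lie in $g$. Except with probability $O(M^2/\ell)$, the first beads of $W$ are distinct, hence disjoint, and cover at most $n/M$ cities. Since $d(z')=o(1)$, (d) follows. □

**4. The complexity of approximate steepest descent.** Theorem 1 allows us to place a coloring problem inside $N(f)$.

THEOREM 2. *Let $N$ be $\varepsilon$-approximate. There is a polynomial-time algorithm, with polynomial advice depending only on the number of vertices, that turns a graph $F$ into an instance $c$ with distances $1$ and $2$ and integers $k,\theta$ such that:*

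(i) *if $F$ is 3-colorable, some member of $N(f)$ with exactly $k$ jumps has cost $\theta$;*

(ii) *otherwise every tour costs more than $\theta$.*

The proof requires two lemmas about the objects of Theorem 1. Put $\xi=D^{-4}$. A bead is *light* if the $\nu$-probability of starting at its first city, and that of ending at its last city, are both at most $D^5/n$. By (c), the other beads have total measure at most $3\xi$. A string $w$ of $j\in\{3,4,5\}$ beads is *common* if its first and last beads are light and $\lambda_j(w)\ge\xi\nu^j(w)>0$.

DEFINITION. A *necklace* is a cyclic sequence of beads $Q_1,P_1,\dots,Q_b,P_b$ with $2\le b\le D^5$. Its *runs* are the strings
$$Q_i,\qquad P_i,\qquad Q_iP_i,\qquad P_iQ_{i+1},\qquad Q_iP_iQ_{i+1}.$$
Each run $R$ must come with two additional beads $X_R,Y_R$ such that $X_RRY_R$ is common.

LEMMA 5. *With probability $1-O(e^{-D/3})$, a list of $D^{11}$ independent samples from $\nu$ contains a necklace and its additional beads, with no sample used twice.*

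*Proof of Lemma.* Call a string $R$ of at most three beads *extendable* if the pairs $(X,Y)$ making $XRY$ common have $\nu^2$-measure at least $\xi$. Under $\lambda_j$, uncommon strings have probability at most $7\xi$. Common strings with an unextendable middle have $\nu^j$-measure at most $\xi$, and so have probability at most $D\xi+\xi$ by (c).

Call $QPQ'$ *sound* if $Q$, $P$, $QP$, $PQ'$ and $QPQ'$ are extendable. By (b), unsound triples have $\lambda_3$-probability $O(D^{-3})$.

We claim that there is a nonempty set $\mathcal Q$ of beads such that, for every $Q\in\mathcal Q$,
$$\nu^2\{(P,Q'):Q'\in\mathcal Q\text{ and }QPQ'\text{ is sound}\}\ge\xi.\tag{6}$$
If not, repeatedly removing a violating bead orders the support of $\nu$ so that, for each $Q$, the sound continuations with $Q'\succeq Q$ have measure less than $\xi$. Then $\lambda_3(Q'\succeq Q)=O(D^{-3})$ by (c).

Let $\Phi(Q)$ be the $\nu$-measure of the beads preceding $Q$. The triples with $Q'\prec Q$ and $\Phi(Q)-\Phi(Q')\le1/(2D)$ have product measure at most $1/(2D)$, and hence $\lambda_3$-probability at most $1/2+\xi$. Consequently
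$$\mathbb E_{\lambda_3}[\Phi(Q)-\Phi(Q')]\ge\frac{1/2-o(1)}{2D}-O(D^{-3})>0.$$
This is impossible, because $Q$ and $Q'$ have the same law. The claim follows.

Call $Q'\in\mathcal Q$ a *successor* of $Q$ if the beads $P$ making $QPQ'$ sound have measure at least $\xi/2$. By (6), $\nu(\mathcal Q)\ge\xi$, and the successors of each $Q\in\mathcal Q$ have measure at least $\xi/2$.

Except with probability $O(D^5e^{-D/2})$, some of the first $D^5$ samples lie in $\mathcal Q$, and each that does has a successor among the others. Following successors yields a cycle $Q_1,\dots,Q_b$. Find each $P_i$, and then each pair $(X_R,Y_R)$, in a fresh batch of $D^5$ samples or pairs of samples. There are at most $6D^5$ batches, and each fails with probability at most $e^{-D/2}$. □

Now draw a *pool* of $s=D^{12}$ beads from $\nu$ and $s$ uniform cities, all independently. An *item* is either of the following:

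- a common string of pool beads;
- a common arc whose tail is a pool city or the last city of a light pool bead, and whose head is a pool city or the first city of a light pool bead.

A collection of items is *disjoint* if it uses no member of the pool twice.

LEMMA 6. *With probability $1-o(1)$, the arcs of every disjoint collection of items form a realizable set.*

*Proof of Lemma.* We use planting and a second moment, as in [7]. Let $\mu^*$ be the equal mixture of $\mu,\lambda_3,\lambda_4,\lambda_5$ and a blank symbol. If the pool has an unrealizable disjoint collection, select one and pad it with blanks to a list $\Pi_1,\dots,\Pi_s$. Otherwise let the whole list be blank.

For any set $I$ of indices and any values $\pi_j$,
$$\Pr[\Pi_j=\pi_j\text{ for all }j\in I]\le\prod_{j\in I}D^{65}\mu^*(\pi_j).\tag{7}$$
To see this, take a union bound over the distinct pool members used. A common string $w$ of $h$ beads contributes a factor of at most $s^5\nu^h(w)\le D^{64}\lambda_h(w)$. A common arc contributes at most $(2s)^2(D^5/n)^2$, and a blank contributes $1$.

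Independently draw $s$ batches of $D^{80}$ samples from $\mu^*$. By (d), their arcs are jointly realizable with probability $1-o(1)$. Now overwrite a uniformly chosen entry of batch $j$ with $\Pi_j$, for every $j$.

Consider the likelihood ratio of the new distribution to the old. Expand its square over two independent choices of the overwritten positions. By (7), choices agreeing in exactly the batches $I$ contribute at most $D^{65|I|}$ in expectation. The second moment is therefore at most $(1+D^{-15})^s=1+o(1)$, and the two distributions are at total variation distance $o(1)$.

The new samples are unrealizable whenever the pool has an unrealizable disjoint collection. That event must have probability $o(1)$. □

*Proof of Theorem* 2. Let $F$ have $m$ vertices. Choose $n$ polynomial in $m$ so that $D\ge(9m^2)^{t^2}$. By (a), (d), Lemmas 5 and 6, and Chernoff's bound, there is a pool with the following properties.

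- Its beads and cities are pairwise disjoint, and every disjoint collection of items is realizable.
- It contains $D$ necklaces with no sample in common.
- Each $A_i$ and $B_i$ contains $\Omega(s)$ pool cities.
- For every $(a,b)\in A_i\times B_i$, there are $\Omega(s)$ disjoint pairs $(a',b')$ of pool cities as in (a).

The advice consists of $k$, this pool, its necklaces, the sets $A_i,B_i$, and the list of common arcs.

A *conflict* is an ordered pair $((v,x),(w,y))$ of colored vertices of $F$ such that either $v=w$ and $x\ne y$, or $vw$ is an edge and $x=y$. Two assignments of three colors, called left and right, *contain* this conflict if the left gives $v$ color $x$ and the right gives $w$ color $y$. They contain no conflict exactly when they are equal and proper.

For each ordered pair $(i,j)$ of labels and each vertex of $F$, we shall build a left *switch* with label $i$ and a right switch with label $j$. Every switch has three branches, one for each color.

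Reserve a necklace for each function $\chi$ from ordered pairs of labels to conflicts. The arcs joining its consecutive beads are its *junctions*. Suppose that one of its beads $Q_h$ has entry label $i$ and exit label $j$, and that $\chi(i,j)=((v,x),(w,y))$. Assign the junction entering $Q_h$ to branch $x$ of the left switch of $(i,j,v)$. Assign the junction leaving $Q_h$ to branch $y$ of the right switch of $(i,j,w)$. Every junction is assigned exactly once.

We describe a switch with label $i$ as a bipartite graph between tails and heads. All auxiliary tails are fresh pool cities in $A_i$, and all auxiliary heads are fresh pool cities in $B_i$. A branch with junctions $(u_1,v_1),\dots,(u_l,v_l)$, where $l\ge0$, begins as the odd path
$$a_0,\ b_0,\ u_1,\ v_1,\ a_1,\ b_1,\ \dots,\ u_l,\ v_l,\ a_l,\ b_l .$$
Here the $a$'s are auxiliary tails and the $b$'s are auxiliary heads. The three branches share their first vertex and their last vertex. A perfect matching thus selects one branch, and contains all its junctions and none from the other two.

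For each run $R$, let $x_R$ be the last city of $X_R$ and $y_R$ the first city of $Y_R$. Make the following replacements.

1. Replace each edge $u_hb_{h-1}$ by parallel paths $u_h,y_R,a_R,b_{h-1}$, one for each run $R$ ending at $u_h$. Each $a_R$ is a new auxiliary tail.
2. Replace each edge $a_hv_h$ by parallel paths $a_h,b_R,x_R,v_h$, one for each run $R$ starting at $v_h$. Each $b_R$ is a new auxiliary head.
3. By (b), every edge other than the junctions and the edges $(u_h,y_R)$ and $(x_R,v_h)$ now lies in $A_i\times B_i$. Replace each such edge $(a,b)$ by a path $a,b',a',b$ of three common arcs, using fresh pool cities.

Only $O(D^6)=o(s)$ pool cities are needed, so they can be chosen greedily. Each replacement substitutes parallel odd paths for an edge. A perfect matching therefore still selects exactly one branch. Conversely, any branch can be selected, with any choice of one parallel path for each replaced edge that the matching uses.

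Let $\Delta$ be the digraph consisting of all switch edges, directed from tail to head, and all arcs inside the beads $Q_h,P_h$ of the reserved necklaces. In the bipartite graph of tails and heads, the latter arcs are isolated edges. Give the arcs of $\Delta$ cost $1$ and all other arcs cost $2$. If $\Delta$ has $p$ distinct tails, put $\theta=2n-p$. Every tour costs at least $\theta$, with equality exactly when it contains a perfect matching of this bipartite graph.

Suppose that $F$ is not 3-colorable, and take any perfect matching. For each pair $(i,j)$ of labels, the switches define a left and a right assignment of colors, and these contain some conflict $\chi(i,j)$. The matching then contains every junction of the necklace reserved for $\chi$, and all arcs inside its beads. These arcs form a circuit on fewer than $n$ cities, so no tour contains the matching. This proves (ii).

Suppose now that $F$ has a proper 3-coloring, and set every switch according to it. At most one of the two junctions at any bead $Q_h$ is selected. The unselected junctions therefore cut each necklace into runs. At an unselected junction $(u,v)$, choose the parallel paths belonging to the run that ends at $u$ and to the run that starts at $v$.

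The resulting perfect matching consists of the paths $x_R,R,y_R$ for these runs, together with common arcs introduced in replacement 3. Each such path is contained in the common string $X_RRY_R$. These strings and arcs form a disjoint collection of items. Indeed, each pool city and each additional bead contributes at most one vertex to the bipartite graph, and each $Q_h$ or $P_h$ lies in exactly one of the runs used. The matching is thus realizable, which proves (i). □

An instance with distances $1$ and $2$ is metric. We can now state the main result.

THEOREM 3. *If $NP\not\subseteq P/\mathrm{poly}$, then for no $\varepsilon>0$ is there a steepest descent algorithm for the ATSP that takes polynomial time per iteration and is $\varepsilon$-approximate on all instances obeying the triangle inequality.*

*More generally, under the same assumption, no $\varepsilon$-approximate neighborhood structure $N$ admits a polynomial-time algorithm for either of the following tasks:*

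(i) *given an instance with distances $1$ and $2$, find a tour, in $N(f)$ or not, that costs no more than any member of $N(f)$;*

(ii) *given a metric instance and an integer $k$, decide whether $N(f)$ contains an improving tour with exactly $k$ jumps.*

*Proof.* Take the instance of Theorem 2. An algorithm for (i) returns a tour of cost $\theta$ exactly when $F$ is 3-colorable. It would therefore put an NP-complete problem in $P/\mathrm{poly}$. One iteration of steepest descent from $f$ performs task (i), if we return $f$ when no improvement is found.

For (ii), multiply all costs by $k$, and add $c(f)-\theta-1$ to every arc outside $f$. Then add to every arc a constant large enough to make the instance metric. For a tour $g$ with $k$ jumps, the new costs $c'$ satisfy
$$c'(g)-c'(f)=k\,(c(g)-\theta-1).$$
Hence $N(f)$ contains an improving tour with $k$ jumps exactly when $F$ is 3-colorable. □

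Two questions are not settled by Theorem 3. The first is whether it holds for symmetric metrics; our proof relies on links being traversed in one direction only. The second is whether it holds when an iteration may return any improving neighbor, as it may in [11]. Part (ii) covers such an iteration only if its search can be confined to the neighbors with a prescribed number of new arcs.

REFERENCES

[1] B. CHANDRA, H. KARLOFF AND C. TOVEY, *New results on the old k-opt algorithm for the traveling salesman problem*, SIAM J. Comput., 28 (1999), pp. 1998–2029.

[2] V. G. DEINEKO AND G. J. WOEGINGER, *A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem*, Math. Programming, 87 (2000), pp. 519–542.

[3] P. ERDŐS AND P. TETALI, *Representations of integers as the sum of k terms*, Random Structures Algorithms, 1 (1990), pp. 245–261.

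[4] M. GÖÖS, T. PITASSI AND T. WATSON, *Query-to-communication lifting for BPP*, Proc. 58th IEEE Symp. on Foundations of Computer Science, 2017, pp. 132–143.

[5] G. GUTIN AND A. YEO, *Upper bounds on ATSP neighborhood size*, Discrete Appl. Math., 129 (2003), pp. 533–538.

[6] M. KARPINSKI, M. LAMPIS AND R. SCHMIED, *New inapproximability bounds for TSP*, J. Comput. System Sci., 81 (2015), pp. 1665–1677.

[7] E. MOSSEL, J. NILES-WEED, N. SUN AND I. ZADIK, *A second moment proof of the spread lemma*, arXiv:2209.11347, 2022.

[8] A. NAGDA, P. RAGHAVAN AND A. THAKURTA, *Reinforced generation of combinatorial structures: Hardness of approximation*, arXiv:2509.18057, 2025.

[9] J. B. ORLIN, A. P. PUNNEN AND A. S. SCHULZ, *Approximate local search in combinatorial optimization*, SIAM J. Comput., 33 (2004), pp. 1201–1214.

[10] C. H. PAPADIMITRIOU, M. SCHAPIRA AND Y. SINGER, *On the hardness of being truthful*, Proc. 49th IEEE Symp. on Foundations of Computer Science, 2008, pp. 250–259.

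[11] C. H. PAPADIMITRIOU AND K. STEIGLITZ, *On the complexity of local search for the traveling salesman problem*, SIAM J. Comput., 6 (1977), pp. 76–83.

[12] P. RAGHAVENDRA AND N. TAN, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. 23rd ACM–SIAM Symp. on Discrete Algorithms, 2012, pp. 373–387.

[13] O. SVENSSON, J. TARNAWSKI AND L. A. VÉGH, *A constant-factor approximation algorithm for the asymmetric traveling salesman problem*, J. Assoc. Comput. Mach., 67 (2020), Article 37.

[14] E. SZEMERÉDI, *Regular partitions of graphs*, Problèmes Combinatoires et Théorie des Graphes, Colloq. Internat. CNRS 260, Paris, 1978, pp. 399–401.

[15] J. VYGEN, *Better approximation guarantee for asymmetric TSP*, arXiv:2603.14334, 2026.

[16] X. ZHONG, *On the approximation ratio of the k-opt and Lin–Kernighan algorithm*, arXiv:1909.12755, 2019.
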